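# Secure Distributed Storage Against a Mobile Eavesdropper: Optimal Trade-Off Between Storage, Randomness, and Cumulative Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly distributed file is kept on $T$ servers for $K$ epochs and may be re-encoded between epochs. In every epoch, any $\tau$ servers must be able to recover the file, and a passive eavesdropper reads the shares of any $z<\tau$ servers. All its observations together may reveal at most a fraction $\alpha$ of the file. The case $K=1$ was solved by Chou and Kliewer. For every $K$ and suitably divisible file lengths, we determine (i) the optimal storage and encoder randomness, and (ii) their full trade-off with the leakage when $T$, $\tau$, and $z$ vary across epochs. The optimal share size is the single-epoch one with $\alpha$ multiplied by $(z/\tau)/(1-(1-z/\tau)^K)$. It is attained by a product code that the servers can refresh among themselves. We also prove that (iii) if $K\ge2$, $T>\tau$, and the shares have a common length too short for perfect privacy, then any scheme that meets the leakage bound exactly, linear or not, needs a file of at least $\tau^K$ bits. In contrast, any fixed gap to the bound can be reached with a file length that does not depend on $K$.

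## I. Introduction

Chou and Kliewer [1] determined how much storage can be saved by letting colluding servers learn a bounded part of a file. Their eavesdropper strikes once. A file that is kept for a long time faces an eavesdropper that returns and reads different servers on each visit.

When privacy is perfect, the remedy is proactive secret sharing [2], [3]. The shares are redrawn periodically, old observations become useless, and the shares need not grow. When some leakage is allowed, what has leaked cannot be taken back. Moreover, the optimal scheme of [1] keeps part of the file under a maximum distance separable (MDS) code with no random mask. There is nothing to redraw in that part, and it is lost entirely after $\lceil\tau/z\rceil$ visits.

In this paper, we ask how fast leakage must accumulate, and what it costs to keep the total below a given level. It turns out that re-encoding helps even when it uses no randomness. Take $(T,\tau,z)=(3,2,1)$, and let the file be a $2\times2$ binary matrix. In the first epoch, the servers store the two rows and their sum. If this code is kept, a second visit reveals the file. Suppose instead that in the second epoch the servers store the two columns and their sum. Every old share then has one bit in common with every new share, so two visits reveal only three of the four bits. We show that no scheme with shares of half the file length leaks a smaller fraction, and we solve the problem for all parameters.

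### A. Previous work

Ramp schemes [4], [5] shorten the shares of threshold secret sharing [6], [7] by separating the privacy and reconstruction thresholds. Optimal schemes for a prescribed symmetric leakage profile are given in [8], [9]. Reference [1] optimizes over such profiles under a single leakage constraint, and also bounds the total storage and the randomness without symmetry. Keshvari and Chou [10] extend the model to public channels with shared keys and to several collusion levels. All these works concern one encoding of the file.

Mobile adversaries and proactive secret sharing were introduced in [2], [3]. Later work, e.g., [11], lowers the cost of a refresh and lets the set of servers change. This literature requires that essentially nothing be leaked. The same holds for secure storage under repair [12], where the eavesdropper is limited by the total number of nodes that it observes.

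The closest work is that of Cai and Hayashi [13]. They consider relay networks in which a prescribed number of edges is tapped on each hop, and find the perfect-secrecy capacity when the relays have no randomness or limited randomness. Their formulas contain the product of the untapped fractions of successive hops, and their converse applies a subset-entropy inequality hop by hop. For $T=\tau$ and no randomness, the value $1-(1-z/\tau)^K$ found below is essentially their result. The idea of an epoch-by-epoch entropy recursion should also be credited to them.

### B. Comparison to previous work

To our knowledge, the trade-off between storage and cumulative leakage has not been determined before. Our results go beyond [1] and [13] in four respects.

First, the whole file must survive $T-\tau$ erasures in every epoch. Each of the $T$ new shares must therefore overlap with each of the $T$ old ones. We show that this causes no loss.

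Second, the encoder has one pool of randomness, which it may reuse across epochs in any way. We show that reuse gains nothing. The key step is to process the epochs in a greedy order, which may differ from their order in time.

Third, under leakage symmetry we bound the shortest share of each epoch. This extends the main theorem of [1] to all $K$.

Fourth, we analyze the case of equality and obtain a lower bound on the file length that is exponential in $K$. It resembles the sub-packetization bound for linear regenerating codes in [14], but its proof is different and covers nonlinear schemes.

Our constructions combine known tools: product codes [15], the splitting of a file among ramp schemes [1], [9], and the resharing of shares [16], [17].

### C. Paper organization

Section II defines the model and recalls the single-epoch result. Section III states our results. Sections IV and V contain the achievability and converse proofs, and Section VI concludes. The Appendix proves the bound on the file length.

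## II. Problem statement and review of known results

Notation: We write $[a]\triangleq\{1,\dots,a\}$ and $[x]^+\triangleq\max(x,0)$. Logarithms are in base 2, and an empty product equals 1.

### A. Problem statement

There are $K\ge1$ epochs. Epoch $j$ has $T_j$ servers, a reconstruction threshold $\tau_j$, and a privacy threshold $z_j$, where $1\le z_j<\tau_j\le T_j$. Define
$$L_j\triangleq\tau_j-z_j,\qquad \gamma_j\triangleq\frac{L_j}{\tau_j},\qquad \Lambda_j(\theta)\triangleq\frac{1-\theta}{\tau_j}+\frac{\theta}{L_j}=\frac1{\tau_j}\Big(1+\frac{\theta z_j}{L_j}\Big).$$
The epochs are *identical* if $(T_j,\tau_j,z_j)$ does not depend on $j$. We then drop the index.

**Definition 1.** A *$K$-epoch scheme* consists of

- a file $F$, uniform on $\{0,1\}^n$ with $n\ge1$;
- randomness $R$, uniform on $\{0,1\}^\rho$ and independent of $F$;
- for each $j\in[K]$ and $t\in[T_j]$, a share $M^j_t\in\{0,1\}^{\lambda^j_t}$, which is a function of $(F,R)$.

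We write $M^j_S\triangleq(M^j_t)_{t\in S}$ and $M^j\triangleq M^j_{[T_j]}$. For $\mathbf S=(S_1,\dots,S_K)$, the *view* $M_{\mathbf S}$ is $(M^j_{S_j})_{j\in[K]}$.

**Definition 2.** A scheme is *$\alpha$-private* if
$$H(F\mid M^j_S)=0\quad\text{for all } j \text{ and all } S \text{ with } |S|\ge\tau_j,\tag{1}$$
$$I(F;M_{\mathbf S})\le\alpha n\quad\text{whenever } |S_j|\le z_j \text{ for all } j.\tag{2}$$
It is *leakage symmetric* if $I(F;M_{\mathbf S})$ depends only on $(|S_1|,\dots,|S_K|)$.

A server is assumed to erase its old share when an epoch ends. The model also describes a file that is stored at the same time in $K$ separate systems.

### B. Previous results

For $K=1$ and rational $\alpha$, Theorems 1 and 2 of [1] show that the optimal mean share length and the optimal randomness, per bit of the file, are
$$\max\Big(\frac{1-\alpha}{\tau-z},\frac1\tau\Big)\qquad\text{and}\qquad\frac{[z-\tau\alpha]^+}{\tau-z}.\tag{3}$$
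Under leakage symmetry, the first quantity bounds every individual share.

The optimal scheme protects a fraction $\theta$ of the file with a ramp scheme and encodes the rest with an MDS code. Its shares have length $n\Lambda(\theta)$. If it is refreshed in the usual way, by redrawing the masks of the ramp scheme, then its leakage over $K$ epochs is
$$(1-\theta)\min(1,Kz/\tau)\,n.\tag{4}$$

## III. Main results

We begin with identical epochs.

**Theorem 1.** Suppose that the epochs are identical, let $\alpha\in[0,1]$, and define
$$\alpha_K\triangleq\frac{\alpha z/\tau}{1-(1-z/\tau)^K},\qquad \lambda^\star\triangleq\max\Big(\frac{1-\alpha_K}{\tau-z},\frac1\tau\Big),\qquad\rho^\star\triangleq K\,\frac{[z-\tau\alpha_K]^+}{\tau-z}.$$
Every $\alpha$-private scheme satisfies
$$\frac1{KT}\sum_{j,t}\lambda^j_t\ge\lambda^\star n\qquad\text{and}\qquad\rho\ge\rho^\star n.$$
If it is leakage symmetric, it also satisfies $\frac1K\sum_j\min_t\lambda^j_t\ge\lambda^\star n$.

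Conversely, let $\alpha$ be rational. For all multiples $n$ of some integer $n_0$, there is a linear, leakage symmetric, $\alpha$-private scheme in which every share has length $\lambda^\star n$ and $\rho=\rho^\star n$.

*Proof.* Section V-C derives this from Theorem 2. ∎

For $K=1$, Theorem 1 gives (3). For $\alpha=0$, it shows that each epoch needs as much new randomness as a new ramp scheme. As $K\to\infty$, $\lambda^\star$ increases to $\alpha/\tau+(1-\alpha)/(\tau-z)$. The next corollary restates the storage bound in a form comparable with (4).

**Corollary 1.** Suppose that the epochs are identical, and let $\theta\in[0,1]$. Every $\alpha$-private scheme with shares of length at most $n\Lambda(\theta)$ has
$$\alpha\ge(1-\theta)\big(1-(1-z/\tau)^K\big).\tag{5}$$
Equality is attained for rational $\theta$ and suitable $n$. In particular, shares of the minimum length $n/\tau$ can keep a fraction $(1-z/\tau)^K$ of the file hidden without using any randomness.

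**Example.** Let $(T,\tau,z)=(12,7,2)$ and $K=4$. A fixed MDS code reveals the whole file, whereas the optimal scheme with the same share length reveals a fraction $1776/2401\approx0.74$. For $\alpha=1/2$, the costs per bit of the file are as follows.

| Scheme | Share length | Total randomness |
|---|---|---|
| Perfectly private ramp scheme, refreshed | 0.200 | 1.600 |
| Scheme of [1], masks redrawn | 0.171 | 0.800 |
| Optimum (Theorem 1) | 0.161 | 0.518 |

We now let the parameters vary. For $\boldsymbol\theta\in[0,1]^K$, define
$$\Phi(\boldsymbol\theta)\triangleq\int_0^1\prod_{j:\,\theta_j<v}\gamma_j\;dv .$$

**Theorem 2.** (i) For an $\alpha$-private scheme, let $\ell_j$ be the mean share length in Epoch $j$. Then there is $\boldsymbol\theta\in[0,1]^K$ such that
$$\ell_j\ge n\Lambda_j(\theta_j)\ \text{ for all } j,\qquad\rho\ge n\sum_{j}\frac{\theta_jz_j}{L_j},\qquad\alpha\ge1-\Phi(\boldsymbol\theta).\tag{6}$$
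If the scheme is leakage symmetric, the same statement holds with $\ell_j=\min_t\lambda^j_t$.

(ii) Let $\boldsymbol\theta\in[0,1]^K$ be rational. For all multiples $n$ of some integer $n_0$, there is a linear, leakage symmetric scheme that meets all of (6) with equality and has shares of equal length within each epoch.

*Proof.* Part (ii) is proved in Section IV-B, and Part (i) in Sections V-A and V-B. ∎

In the optimal scheme, $\theta_j$ is the fraction of the file that is masked in Epoch $j$. The masked parts of different epochs are nested. Each epoch in which a part is unmasked multiplies the uncertainty about that part by $\gamma_j$.

Definition 1 lets an encoder that knows $F$ produce every share. The next result shows that such an encoder is needed only once.

**Theorem 3.** In the scheme of Theorem 2(ii), the shares of Epoch $j+1$ can be produced by one round of private messages from the servers of Epoch $j$, using private coins. The leakage is unchanged even if a server observed in Epoch $j$ also reveals the messages it received at the start of that epoch, and the coins and messages it uses at the end. No coins are needed when $\boldsymbol\theta=\mathbf 0$.

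*Proof.* See Section IV-C. ∎

Here a machine that is observed during a refresh counts in both adjacent epochs, and temporary messages do not count as storage. The protocol is optimal in storage and leakage. It may use more coins than the bound in (6).

Our optimal scheme uses files whose length is exponential in $K$. With erasures, this cannot be avoided.

**Theorem 4.** Suppose that the epochs are identical, $K\ge2$, and $T>\tau$. Consider an $\alpha$-private scheme, not necessarily linear, in which every share has length $n\Lambda(\theta)$ for some $\theta\in[0,1)$. If (5) holds with equality, then $(1-\theta)n$ is a positive integer multiple of $\tau^K$. In particular, $n\ge\tau^K$. Moreover,
$$I(M^j_s;M^l_t)=(1-\theta)\,n/\tau^2\qquad\text{for all } j\ne l \text{ and all } s,t.$$

*Proof.* See the Appendix. ∎

For $\theta=0$, the last identity implies that a server must download at least $(\tau-1)n/\tau^2$ bits at each refresh. The protocol in Section IV-C meets this bound.

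Finally, an arbitrarily small loss removes the dependence of the file length on $K$.

**Theorem 5.** Suppose that the epochs are identical. Let $N\ge2$ be an integer, $\theta\in[0,1]$, and $m\triangleq\lceil\log(T+1)\rceil$. Suppose that $(1-\theta)n$ is a multiple of $m\tau^N$ and $\theta n$ is a multiple of $mL$. Then there is a scheme for an unbounded sequence of epochs that satisfies (1), has shares of length $n\Lambda(\theta)$, and uses $\theta nz/L$ random bits per epoch. For every $K$, its leakage over the first $K$ epochs is at most
$$(1-\theta)\big(1-(1-z/\tau)^K+3/N\big)\,n.$$
The term $3/N$ can be omitted when $K\le N$.

*Proof.* See Section IV-D. ∎

Taking $N=K$ shows that, for $\theta=0$, the bound $n\geq\tau^K$ of Theorem 4 is tight up to the factor $m$.

## IV. Achievability proofs

### A. Preliminary construction

Let $\mathbb F$ be the field with $2^m$ elements, where $m=\lceil\log(1+\max_jT_j)\rceil$. Fix distinct nonzero points $\omega_1,\omega_2,\ldots\in\mathbb F$, one for each server index. We identify $\mathbb F^d$ with the polynomials in $\xi$ of degree less than $d$.

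A *block* is a uniform array $X\in\mathbb F^{d_1}\otimes\dots\otimes\mathbb F^{d_N}$. A *line along axis $a$* is a vector in $\mathbb F^{d_a}$ obtained by fixing all the other indices. Each epoch $j$ is assigned an axis $\sigma(j)$ whose dimension $d=d_{\sigma(j)}$ is at most $\tau_j$.

In Epoch $j$, each line along axis $\sigma(j)$ is extended to a polynomial $p$ of degree less than $\tau_j$. The line supplies the $d$ lowest coefficients, and the other $\tau_j-d$ coefficients are new uniform coins. Server $t$ stores $p(\omega_t)$ for every line. Relative to the size of the block, a share has size $1/d$ and the coins have size $(\tau_j-d)/d$.

For $S\subseteq[T_j]$, define
$$\mathcal N_j(S)\triangleq\{p\bmod\xi^d:\ \deg p<\tau_j,\ p(\omega_t)=0\text{ for all } t\in S\}.$$
These polynomials $p$ are the products of $\prod_{t\in S}(\xi-\omega_t)$ with polynomials of degree less than $\tau_j-|S|$. The first factor is invertible modulo $\xi^d$, so
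$$\dim\mathcal N_j(S)=\min\big(d,[\tau_j-|S|]^+\big).\tag{7}$$

**Lemma 1.** Given any value of the view $M_{\mathbf S}$, the block $X$ is uniform on a coset of
$$\bigotimes_{a=1}^N\mathcal N^{(a)},\qquad\text{where}\quad\mathcal N^{(a)}\triangleq\bigcap_{j:\,\sigma(j)=a}\mathcal N_j(S_j)$$
and an empty intersection is $\mathbb F^{d_a}$.

*Proof.* The view is a linear function of the block and the coins, which are jointly uniform. Hence $X$ is conditionally uniform on a coset of the space of arrays that produce the zero view for some choice of coins.

Different lines and different epochs have separate coins. An array therefore belongs to this space if and only if, for every $a$, all its lines along axis $a$ lie in $\mathcal N^{(a)}$. Choose a basis of each $\mathbb F^{d_a}$ that extends a basis of $\mathcal N^{(a)}$. In the product basis, these are exactly the arrays in $\bigotimes_a\mathcal N^{(a)}$. ∎

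### B. Proof of Theorem 2(ii)

Let $0=v_0<\dots<v_P=1$ be the distinct numbers among $0,1,\theta_1,\dots,\theta_K$. Split the file into $P$ layers, where Layer $i$ has $(v_i-v_{i-1})n$ bits. Split Layer $i$ into blocks with $N=K$, $\sigma(j)=j$, and
$$d_j=\begin{cases}L_j&\text{if }\theta_j\ge v_i,\\ \tau_j&\text{otherwise.}\end{cases}$$
This is possible when $n$ is a multiple of a suitable $n_0$. Encode all blocks with independent coins.

In Epoch $j$, a fraction $\theta_j$ of the file has $d_j=L_j$. Each share therefore has length $n\Lambda_j(\theta_j)$, and the epoch uses $n\theta_jz_j/L_j$ random bits.

By Lemma 1 and (7), the fraction of a block that remains unknown given $M_{\mathbf S}$ is
$$\prod_{j=1}^K\min\Big(1,\frac{[\tau_j-|S_j|]^+}{d_j}\Big).\tag{8}$$
Conditional entropies add over blocks. Since (8) depends only on the sizes $|S_j|$, the scheme is leakage symmetric. Since (8) vanishes when some $|S_j|\ge\tau_j$, the scheme satisfies (1). When $|S_j|=z_j$ for all $j$, the $j$-th factor is $1$ if $d_j=L_j$, and $\gamma_j$ otherwise. Summing over layers gives $H(F\mid M_{\mathbf S})=n\Phi(\boldsymbol\theta)$. ∎

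Lemma 1 holds for every value of the view. The leakage is thus no larger if the servers are chosen adaptively, as in [13, Th. 2].

### C. Proof of Theorem 3

It suffices to treat one block, with $\sigma(j)=j$.

*1) Protocol.* Fix a set $B$ of $\tau_j$ servers of Epoch $j$. By interpolation, there are vectors $b_s\in\mathbb F^{d_j}$ such that
$$p\bmod\xi^{d_j}=\sum_{s\in B}p(\omega_s)\,b_s\qquad\text{whenever }\deg p<\tau_j.\tag{9}$$
These vectors span $\mathbb F^{d_j}$.

The share $M^j_s$ is an array with axes $l\ne j$. Each server $s\in B$ applies the encoding of Epoch $j+1$ to this array, with its own coins $R_s$, and sends the $t$-th output $Q_{s,t}$ to the new Server $t$. That server stores $\sum_{s\in B}b_s\otimes Q_{s,t}$, where $b_s$ is placed on axis $j$.

By linearity and (9), the new shares are the encoding of $\sum_sb_s\otimes M^j_s=X$ with coins $\sum_sb_s\otimes R_s$. These coins are uniform and independent of the past, because the $b_s$ span $\mathbb F^{d_j}$. The shares therefore have the same joint law with $X$ as in Section IV-B.

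*2) Leakage.* The enlarged view is linear and includes the shares. By the proof of Lemma 1, it suffices to show that every array in $\bigotimes_j\mathcal N_j(S_j)$ produces the zero enlarged view for some choice of coins. By linearity, we may take the array to be $x_1\otimes\dots\otimes x_K$, where $x_j=p_j\bmod\xi^{d_j}$, $\deg p_j<\tau_j$, and $p_j(\omega_t)=0$ for $t\in S_j$.

Let $r_j$ be the vector of the $\tau_j-d_j$ highest coefficients of $p_j$. Give the initial encoder the coins $r_1\otimes\bigotimes_{l\ne1}x_l$. At the end of Epoch $j$, give Server $s\in B$ the coins
$$R_s=p_j(\omega_s)\;r_{j+1}\otimes\bigotimes_{l\ne j,j+1}x_l .$$
Induction on $j$, using (9), gives
$$M^j_s=p_j(\omega_s)\bigotimes_{l\ne j}x_l,\qquad Q_{s,t}=p_j(\omega_s)\,p_{j+1}(\omega_t)\bigotimes_{l\ne j,j+1}x_l .$$
Thus the share, coins, and outgoing messages of a server $s\in S_j$ vanish, as do the incoming messages of a server $t\in S_{j+1}$. When $\boldsymbol\theta=\mathbf 0$, we have $d_j=\tau_j$ for all $j$, so there are no coins. ∎

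For identical epochs and $\theta=0$, the message $Q_{s,t}$ is a function of $M^j_s$ and also a function of $M^{j+1}_t$. Each server may then choose its own set $B$ and include itself in it. It downloads $\tau-1$ messages of $n/\tau^2$ bits.

### D. Proof of Theorem 5

Encode $\theta n$ bits in blocks with a single axis of dimension $L$. By Lemma 1 and (7), these blocks leak nothing. Encode the other bits in blocks with $N$ axes of dimension $\tau$, and use the axes cyclically. The share length and the randomness are as stated, and (1) holds by interpolation.

Let $\beta\triangleq z/\tau$, and suppose that axis $a$ is used $k_a$ times in the first $K$ epochs. Then $\mathcal N^{(a)}$ consists of the polynomials of degree less than $\tau$ that vanish on a given set of at most $k_az$ points. By Lemma 1, the unknown fraction of a block of the second kind is at least $\prod_a[1-k_a\beta]^+$. If $K\le N$, this equals $\gamma^K$. If $K>N$, then
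$$\begin{aligned}
\gamma^K-\prod_a[1-k_a\beta]^+
&\overset{(a)}\le\sum_a\big(\gamma^{k_a}-[1-k_a\beta]^+\big)\gamma^{K-k_a}\\
&\overset{(b)}\le\sum_a\binom{k_a}2\beta^2e^{-K\beta/3}\\
&\overset{(c)}\le\frac{(K\beta)^2e^{-K\beta/3}}{2N}\overset{(d)}<\frac3N,
\end{aligned}$$
where

- (a) follows by replacing the factors one at a time, since $0\le[1-k_a\beta]^+\le\gamma^{k_a}$;
- (b) uses $(1-\beta)^k\le1-k\beta+\binom k2\beta^2$, together with $k_a\le\lceil K/2\rceil\le2K/3$ for $K\ge3$;
- (c) uses $k_a-1<K/N$ and $\sum_ak_a=K$;
- (d) uses $\max_{x\ge0}x^2e^{-x/3}=36e^{-2}<6$. ∎

## V. Converse proofs

Fix an $\alpha$-private scheme. Order the servers of each epoch by a uniform random permutation $\pi_j$, with the permutations independent of one another and of $(F,R)$. Let $Y^j_i\triangleq M^j_{\pi_j(i)}$.

From now on, all entropies are conditioned on the permutations, and we omit this from the notation. For $\mathbf i=(i_1,\dots,i_K)$, let $V(\mathbf i)$ consist of $Y^j_1,\dots,Y^j_{i_j}$ for all $j$. Define $\ell_j$ in either of the two ways of Theorem 2(i), and let $c_j\triangleq\tau_j\ell_j-n$.

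### A. Effect of one epoch

**Lemma 2.** Let $U=V(\mathbf i)$ with $i_j=0$, and define
$$E\triangleq H(F\mid U),\qquad E'\triangleq H(F\mid U,Y^j_{[z_j]}),\qquad\mu\triangleq H(Y^j_{[z_j]}\mid F,U).$$
Then $c_j\ge0$ and $E'\le\gamma_j\big(E+\min(\mu,c_j)\big)$.

*Proof.* Drop the index $j$, and let $h_i\triangleq H(Y_i\mid Y_{[i-1]},U)$. As in Han's inequality [18], the sequence $(h_i)$ is non-increasing. Indeed, $h_{i+1}\le H(Y_{i+1}\mid Y_{[i-1]},U)=h_i$, because $\pi_j$ is uniform and $U$ contains no share of Epoch $j$.

*1) Bound in terms of the mean share length.* We have
$$\begin{aligned}
E'&\overset{(a)}\le H(Y_{[\tau]}\mid U,Y_{[z]})=\sum_{i=z+1}^\tau h_i\\
&\overset{(b)}\le\gamma\sum_{i=1}^\tau h_i\\
&\overset{(c)}=\gamma\big(E+H(Y_{[\tau]}\mid F,U)\big)\\
&\overset{(d)}\le\gamma\big(E+H(Y_{[\tau]}\mid F)\big)\\
&\overset{(e)}\le\gamma(E+c),
\end{aligned}\tag{10}$$
where

- (a) and (c) hold because $Y_{[\tau]}$ determines $F$;
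- (b) holds because $(h_i)$ is non-increasing;
- (d) holds because the conditioning on $U$ is removed;
- (e) holds because $H(Y_{[\tau]}\mid F)=H(Y_{[\tau]})-n\le\tau\ell-n$, which also shows that $c\ge0$.

*2) Bound in terms of the randomness.* By (a) and the monotonicity of $(h_i)$,
$$E'\le\frac Lz\sum_{i=1}^zh_i=\frac LzH(Y_{[z]}\mid U)=\frac Lz(E-E'+\mu).$$
Rearranging gives $E'\le\gamma(E+\mu)$.

*3) Bound in terms of the shortest share.* Assume leakage symmetry, and fix a server $t$. Choose sets $A_0\subset A_1\subset\dots\subset A_{\tau-1}$ that avoid $t$, with $|A_i|=i$. Define
$$\delta_i\triangleq I(F;M_t\mid M_{A_i}),\qquad\delta'_i\triangleq I(F;M_t\mid M_{A_i},U).$$
By symmetry, each is the increase in leakage when the number of observed servers of this epoch goes from $i$ to $i+1$. The sums therefore telescope:
$$\sum_{i=0}^{\tau-1}\delta_i=n,\qquad\sum_{i=0}^{z-1}\delta'_i=E-E',\qquad\sum_{i=z}^{\tau-1}\delta'_i=E'.\tag{11}$$
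We have $\lambda_t\ge\delta_i$ for every $i$, so $\tau\lambda_t\ge n$. For $i<z\le k\le\tau-1$, we also have
$$\begin{aligned}
\lambda_t&\ge H(M_t\mid M_{A_i})\\
&\overset{(a)}\ge\delta_i+H(M_t\mid F,M_{A_i},U)\\
&=\delta_i-\delta'_i+H(M_t\mid M_{A_i},U)\\
&\overset{(b)}\ge\delta_i-\delta'_i+\delta'_k,
\end{aligned}$$
where (a) adds $U$ to the conditioning in $H(M_t\mid F,M_{A_i})$, and (b) uses $A_i\subset A_k$.

Averaging over $k$ gives $\lambda_t\ge\delta_i-\delta'_i+E'/L$ for $i<z$. Add these $z$ inequalities to the inequalities $\lambda_t\ge\delta_i$ for $z\le i\le\tau-1$. By (11),
$$\tau\lambda_t\ge n-(E-E')+\frac zLE'=n-E+\frac{E'}\gamma .$$
Taking $t$ with the shortest share completes the proof. ∎

### B. Ordering the epochs

For $J\subseteq[K]$, let $V_J\triangleq(Y^l_{[z_l]})_{l\in J}$. For $j\notin J$, define
$$\mu_j(J)\triangleq H(Y^j_{[z_j]}\mid F,V_J),\qquad\vartheta_j(J)\triangleq\min\Big(1,\ \frac{L_j\,\mu_j(J)}{z_jn},\ \frac{L_j\,c_j}{z_jn}\Big).$$
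The number $\vartheta_j(J)$ lies in $[0,1]$ and does not increase when $J$ grows. Moreover,
$$H(F\mid V_{J\cup\{j\}})\le\gamma_jH(F\mid V_J)+(1-\gamma_j)\,n\,\vartheta_j(J).\tag{12}$$
If $\vartheta_j(J)<1$, this is Lemma 2, since $\gamma_jz_j/L_j=1-\gamma_j$. If $\vartheta_j(J)=1$, it follows from $H(F\mid V_{J\cup\{j\}})\le H(F\mid V_J)\le n$.

Start from $J=\emptyset$, and repeatedly add an epoch $j\notin J$ that maximizes $\vartheta_j(J)$. Relabel the epochs in the order in which they are added, and let $\theta_j\triangleq\vartheta_j([j-1])$. Then
$$\theta_{j+1}=\vartheta_{j+1}([j])\le\vartheta_{j+1}([j-1])\le\theta_j.\tag{13}$$
We now verify the three parts of (6).

*1) Storage.* By definition, $c_j\ge n\theta_jz_j/L_j$. This is equivalent to $\ell_j\ge n\Lambda_j(\theta_j)$.

*2) Randomness.* Given $F$, the view is a function of $R$. By the chain rule,
$$\rho\ge H(V_{[K]}\mid F)=\sum_j\mu_j([j-1])\ge n\sum_j\frac{\theta_jz_j}{L_j}.$$

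*3) Leakage.* Define
$$\phi_i\triangleq\int_0^1\prod_{j\le i:\,\theta_j<v}\gamma_j\;dv,$$
so that $\phi_0=1$ and $\phi_K=\Phi(\boldsymbol\theta)$. For $v\le\theta_i$, the integrands of $\phi_{i-1}$ and $\phi_i$ both equal 1, by (13). For $v>\theta_i$, the integrand of $\phi_i$ is $\gamma_i$ times that of $\phi_{i-1}$. Hence
$$\phi_i=\gamma_i\phi_{i-1}+(1-\gamma_i)\theta_i .$$
Induction with (12) gives $H(F\mid V_{[i]})\le n\phi_i$. By (2), $(1-\alpha)n\le H(F\mid V_{[K]})\le n\Phi(\boldsymbol\theta)$. This proves Theorem 2(i). ∎

### C. Identical epochs

Let $\bar\theta$ be the mean of the $\theta_j$, and let $k(v)\triangleq|\{j:\theta_j<v\}|$. By convexity, $\gamma^k\le1-\frac kK(1-\gamma^K)$ for $0\le k\le K$. Since $\int_0^1k(v)\,dv=K(1-\bar\theta)$, we obtain
$$1-\Phi(\boldsymbol\theta)\ge(1-\bar\theta)(1-\gamma^K),$$
with equality when all the $\theta_j$ are equal. Thus (6) implies
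$$\bar\theta\ge\theta^\star\triangleq\Big[1-\frac\alpha{1-\gamma^K}\Big]^+=\Big[1-\frac{\tau\alpha_K}z\Big]^+ .$$
The function $\Lambda$ is affine and increasing, $\Lambda(\theta^\star)=\lambda^\star$, and $K\theta^\star z/L=\rho^\star$. This gives the lower bounds of Theorem 1. If every share has length at most $n\Lambda(\theta)$, then $\bar\theta\le\theta$, which gives (5). The achievability statements of Theorem 1 and Corollary 1 follow from Theorem 2(ii), with all the $\theta_j$ equal to $\theta^\star$ and to $\theta$, respectively. ∎

## VI. Concluding remarks

We determined the storage and the randomness needed to bound the total leakage of a uniform file to a passive mobile eavesdropper. Two operations suffice: redrawing the masks on one part of the file, and changing the coding direction on the rest. The second operation makes the uncertainty about the unmasked part decay geometrically, whereas a fixed MDS code loses it at a constant rate.

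Three questions remain open. The first is the least randomness and communication of a refresh carried out by the servers when $\theta>0$. The second is whether Theorem 4 holds for $T=\tau$. The third is whether a leakage within $\varepsilon n$ of the optimum requires a file length exponential in $1/\varepsilon$, as in the scheme of Theorem 5.

## Appendix: Proof of Theorem 4

We keep the notation of Section V. Let $\lambda\triangleq n\Lambda(\theta)$ and $c\triangleq\tau\lambda-n=\theta nz/L$. We will use the identity
$$\frac{\theta n+c}\tau=\frac cz.\tag{14}$$
Define $D(\mathbf i)\triangleq H(F\mid V(\mathbf i))-\theta n$, and let $\mathbf e_j$ be the $j$-th unit vector. For $i_j=0$, inequality (10) reads
$$D(\mathbf i+z\mathbf e_j)\le\gamma D(\mathbf i).\tag{15}$$
Call the pair $(\mathbf i,j)$ *tight* if $i_j=0$ and (15) is an equality.

We have $D(\mathbf 0)=(1-\theta)n$. By (2) and equality in (5), $D(z,\dots,z)\ge\gamma^KD(\mathbf 0)$. Since (15) can be applied to the epochs in any order, every pair $(\mathbf i,j)$ with $\mathbf i\in\{0,z\}^K$ and $i_j=0$ is tight.

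### A. Consequences of equality

Apply the tightness of $(\mathbf 0,j)$ to (10). Equality in (e) shows that $M^j_A$ is uniform on $\{0,1\}^{\tau\lambda}$ for every $\tau$-set $A$. Equality in (a) shows that $(F,M^j_W)$ determines $M^j_A$ for every $z$-set $W\subset A$. Every server belongs to some such $A$, so $(F,M^j_W)$ determines $M^j$. It follows that $M^j_A$ determines $M^j$, and that
$$H(M^j_W\mid F)=H(M^j\mid F)=c.\tag{16}$$

Next, let $U$ consist of $z$ shares from each of the other epochs. Equality in (d) gives $I(M^j_A;U\mid F)=0$. The pair $(F,U)$ determines all shares of the other epochs. Hence $M^1,\dots,M^K$ are conditionally independent given $F$.

Steps (a), (d), and (e) of (10) are therefore equalities for every $U=V(\mathbf i)$ with $i_j=0$. In particular, $\sum_{i=1}^\tau h_i=E+c$. Step (b) is an equality if and only if $h_1=\dots=h_\tau$. So the following conditions are equivalent:

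- the pair $(\mathbf i,j)$ is tight;
- $h_1=(E+c)/\tau$;
- for every fixed choice of the servers in $V(\mathbf i)$, any $\tau$ shares of Epoch $j$ are conditionally independent given their shares.

### B. Views of single shares

Let $\eta_j\triangleq H(Y^j_1\mid F)-c/z$. By (16) and subadditivity, $\eta_j\ge0$, with equality if and only if any $z$ shares of Epoch $j$ are conditionally independent given $F$.

For $U=V(\mathbf i)$ with $i_j=0$, the conditional independence of the epochs gives
$$H(F\mid U,Y^j_1)=E-h_1+H(Y^j_1\mid F).$$
Since $h_1\ge(E+c)/\tau$, it follows from (14) that
$$D(\mathbf i+\mathbf e_j)\le(1-1/\tau)D(\mathbf i)+\eta_j,\tag{17}$$
with equality if and only if $(\mathbf i,j)$ is tight.

Choose $l\ne j$, which is possible because $K\ge2$. Then
$$\begin{aligned}
(1-1/\tau)\gamma D(\mathbf 0)+\eta_j&\overset{(a)}=D(z\mathbf e_l+\mathbf e_j)\\
&\overset{(b)}\le\gamma D(\mathbf e_j)\\
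&\overset{(c)}=\gamma\big((1-1/\tau)D(\mathbf 0)+\eta_j\big),
\end{aligned}$$
where (a) uses the tightness of $(\mathbf 0,l)$ and $(z\mathbf e_l,j)$, (b) is (15), and (c) uses the tightness of $(\mathbf 0,j)$. Since $\gamma<1$, we conclude that $\eta_j=0$.

We claim that
$$D(\mathbf i)=D(\mathbf 0)\prod_j(1-i_j/\tau)\qquad\text{for all }\mathbf i\in\{0,1,z\}^K.\tag{18}$$
This holds on $\{0,z\}^K$, which settles the case $z=1$. For $z>1$, use induction on the number of coordinates equal to 1. If $i_j=1$, let $\mathbf i'\triangleq\mathbf i-\mathbf e_j$. By induction, (18) holds at $\mathbf i'$ and at $\mathbf i'+z\mathbf e_j$, so $(\mathbf i',j)$ is tight. Equality in (17) then gives (18) at $\mathbf i$.

By (18), every pair $(\mathbf i,j)$ with $\mathbf i\in\{0,1\}^K$ and $i_j=0$ is tight.

### C. Counting files

We use the following elementary fact twice. Let $1\le b<T$. Suppose that any $b$ of $T$ random variables are independent and jointly uniform on a set of size $Q$. Then each variable is uniform on $Q^{1/b}$ values. Indeed, the factors of a uniform product distribution are uniform, and exchanging one variable for another in a $b$-set shows that their supports have the same size.

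The vector $M^j$ is uniform on $2^{\tau\lambda}$ values, and the uniform file $F$ is a function of it. Given $F=f$, it is therefore uniform on $2^c$ values. Under this conditioning, any $z$ shares determine $M^j$, and they are independent because $\eta_j=0$. By the fact above, each share is uniform on $r\triangleq2^{c/z}$ values given $F=f$. Since $r$ is an integer and $c/z$ is rational, $c/z$ is an integer. Hence $\theta n=Lc/z$ is an integer.

Now let $U$ consist of one fixed share from each of $i$ distinct epochs. We show by induction on $i$ that, given any value of $U$, the file is uniform on $\nu_i$ values, where
$$\log\nu_i=\theta n+(1-\theta)n(1-1/\tau)^i.\tag{19}$$
This is true for $i=0$. For the induction step, condition on $U=u$, and let $j$ be an epoch that does not appear in $U$.

The epochs are conditionally independent given $F$, and $M^j$ determines $F$. Hence $M^j$ is uniform on $\nu_i2^c$ values. Any $\tau$ of its shares determine it, and they are independent by the tightness proved after (18). Since $T>\tau$, the fact above shows that each share is uniform on $q\triangleq(\nu_i2^c)^{1/\tau}$ values.

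By Bayes' rule, every file $f$ that is compatible with $U=u$ and $M^j_t=y$ has conditional probability
$$\frac{(1/\nu_i)(1/r)}{1/q}.$$
So the file is uniform on $\nu_{i+1}=\nu_ir/q$ values. Taking logarithms and using (14) gives
$$\log\nu_{i+1}-\theta n=(1-1/\tau)(\log\nu_i-\theta n),$$
which completes the induction.

The number $\nu_K$ is an integer, and its logarithm is rational by (19). Its logarithm is therefore an integer. Since $\theta n$ is an integer, so is $(1-\theta)n(\tau-1)^K/\tau^K$. As $\tau$ and $\tau-1$ are coprime, $\tau^K$ divides the positive integer $(1-\theta)n$.

Finally, for $j\ne l$, conditional independence given $F$ and (19) with $i=1,2$ yield
$$I(M^j_s;M^l_t)=I(F;M^j_s)+I(F;M^l_t)-I(F;M^j_s,M^l_t)=\frac{(1-\theta)n}{\tau^2}.$$
This completes the proof. ∎

## References

[1] R. A. Chou and J. Kliewer, "Secure distributed storage: Optimal trade-off between storage rate and privacy leakage," arXiv:2403.10676, 2024.

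[2] R. Ostrovsky and M. Yung, "How to withstand mobile virus attacks," in *Proc. ACM PODC*, 1991.

[3] A. Herzberg, S. Jarecki, H. Krawczyk, and M. Yung, "Proactive secret sharing or: How to cope with perpetual leakage," in *Proc. CRYPTO*, 1995.

[4] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[5] H. Yamamoto, "Secret sharing system using $(k,L,n)$ threshold scheme," *Electronics and Communications in Japan*, vol. 69, 1986.

[6] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[7] G. R. Blakley, "Safeguarding cryptographic keys," in *Proc. National Computer Conference*, 1979.

[8] O. Farràs, T. Hansen, T. Kaced, and C. Padró, "Optimal non-perfect uniform secret sharing schemes," in *Proc. CRYPTO*, 2014.

[9] M. Yoshida, T. Fujiwara, and M. P. C. Fossorier, "Optimal uniform secret sharing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

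[10] M. Keshvari and R. A. Chou, "Communication and privacy trade-offs in distributed storage with shared secret keys," arXiv:2610.39112, 2026.

[11] J. Baron, K. El Defrawy, J. Lampkins, and R. Ostrovsky, "Communication-optimal proactive secret sharing for dynamic groups," Cryptology ePrint Archive, Paper 2015/304.

[12] S. Pawar, S. El Rouayheb, and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] N. Cai and M. Hayashi, "Secure network code for adaptive and active attacks with no-randomness in intermediate nodes," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1712.09035.

[14] O. Alrabiah and V. Guruswami, "An exponential lower bound on the sub-packetization of MSR codes," in *Proc. ACM STOC*, 2019.

[15] P. Elias, "Error-free coding," *Trans. IRE Professional Group on Information Theory*, vol. 4, 1954.

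[16] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," in *Proc. ACM STOC*, 1988.

[17] Y. Desmedt and S. Jajodia, "Redistributing secret shares to new access structures and its applications," Tech. Rep. ISSE-TR-97-01, George Mason University, 1997.

[18] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.
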